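\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\tU}{\widetilde{\Upsilon}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{The angular power spectrum beyond the Nyquist frequency:\\
minimax rates for Gaussian fields sampled over $\Sp$}
\author{Claude}
\date{Autonomous unpublished manuscript}

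\begin{document}
\maketitle

\begin{abstract}
A centered isotropic Gaussian field on $\Sp$ is observed once, without noise, at finitely many points. Its angular power spectrum is only known to lie between two multiples of $(1+\ell)^{-\alpha}$. We ask how much of the aliasing error in a single coefficient $C_\ell$ is unavoidable. On the Gauss--Legendre grid with $Q$ colatitudes and $2M$ longitudes, the minimax relative mean squared error has order
\[
\min\{1,\ \ell^{-1}(1+\ell/Q)^2(1+\ell/M)^{\alpha+1}\},
\]
provided that either $M=Q$ and $\alpha>3$, or $Q\le M\le Q^2$ and $\alpha>4$. In the first case the cosmic variance rate holds up to the Nyquist frequency $Q$, and the limit of consistent estimation is $Q^{(\alpha+3)/(\alpha+2)}$. For $2<\alpha\le3$ we prove consistency a power of $Q$ beyond the Nyquist frequency, without a sharp rate. On quasi-uniform designs, in contrast, the order of the aliasing bias cannot be reduced. Finally, for $\alpha>4$ the best risk over all $N$-point designs has order $\min\{1,\ell^{-1}+\ell^3/N^2\}$, and Gauss--Legendre grids attain it.
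\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview}
Let $T$ be an isotropic random field on the sphere, with angular power spectrum $\{C_\ell\}$. When its harmonic coefficients are computed from finitely many samples, each of them is contaminated by coefficients of other degrees, its aliases. Li and North \cite{LN} identified the aliases for the Gauss--Legendre grid on $\Sp$. Durastanti and Patschkowski \cite{DP} did so for its analogue on $\mathbb{S}^d$, the spherical uniform sampling, and expressed the aliased spectrum as a linear combination of the true one. They observed that the aliases which they call primary survive every choice of the sampling parameters, unless the field is band-limited. Recently, Durastanti and Mari \cite{DM} measured the resulting error for spectra $C_\ell\asymp\ell^{-\alpha}$. On a sufficiently fine grid with $Q$ colatitudes, the relative bias of the needlet band power around degree $\ell$ has exact order $(\ell/Q)^\alpha$.

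These results describe estimators in which an integral is replaced by a quadrature sum. They do not say whether the information has been lost or only misused. Conversely, the statistical theory of spherical spectra has mainly dealt with fields observed on the whole sphere or on a region of it; see \cite{MP,DS,FG}, and \cite{SR} for minimax rates. In this paper we study the minimax relative mean squared error $R_\ell(X)$ for estimating $C_\ell$ from one Gaussian realization on a finite set $X$. We assume only $C_n\asymp(1+n)^{-\alpha}$. There is no band limit and no regularity in $n$, so that every other coefficient is a free nuisance parameter. If the whole field were observed, the risk would have the order $1/\ell$ of the cosmic variance.

Our findings are the following.

First, on a quasi-uniform design with about $Q^2$ points, and for every $\alpha>2$, the risk has order $\min\{1,\ell^{-1}+(\ell/Q)^{2\alpha}\}$. On such designs the quadrature estimator is rate-optimal and the Nyquist frequency is a true barrier.

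Second, and this is our main result, the Gauss--Legendre grid behaves differently. With $Q$ colatitudes, $2Q$ longitudes and $\alpha>3$,
\begin{equation}\label{eq:intro}
R_\ell\asymp\min\{1,\ \ell^{-1}(1+\ell/Q)^{\alpha+3}\}.
\end{equation}
The primary aliases thus cost only a constant factor for $\ell\le Q$, and a single coefficient can be estimated consistently at degrees larger than $Q$ by a power of $Q$. The latter conclusion holds for every $\alpha>2$. For $\alpha>4$ we also find the rate with $2M$ longitudes, $Q\le M\le Q^2$.

Third, for $\alpha>4$, no set of $N$ points improves on the best Gauss--Legendre grid by more than a constant factor. The optimal risk has order $\min\{1,\ell^{-1}+\ell^3/N^2\}$. Hence the sample size needed for $C_\ell$ has order $\ell^{3/2}$, whereas the space of harmonics of degree at most $\ell$ has dimension $(\ell+1)^2$.

The gain comes from the crowding of the grid near the poles. Seen from another node, the points of a parallel of radius $r$ lie at distances spaced by about $r/M$. These pairs sample the covariance function finely enough to resolve frequencies up to $M/r$. Their own aliases are resolved by smaller parallels, and so on. Our upper bound closes this recursion.

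The idea that the sampling pattern can make a spectrum identifiable beyond the Nyquist frequency goes back to Shapiro and Silverman \cite{SS}, for time series sampled at random times; see \cite{GB} for recent work on irregular designs. The value of closely spaced sites is also known in parametric covariance estimation \cite{Stein,Bachoc}. We are not aware of earlier minimax rates of the type \eqref{eq:intro}. Our proofs use two classical devices: the duality between a modulus of continuity and linear estimation of a functional, as in Donoho \cite{Donoho}, and the counting of lattice points near a curved surface by Poisson summation, as in Hlawka \cite{Hlawka}.

\subsection{Some applications and further research}
The choice of designs with small aliasing bias is one of the motivations given in \cite{DP}. Gauss--Legendre grids are known to be optimal for regression on finitely many spherical harmonics \cite{DMP}. Theorem \ref{thm:design} gives them an optimality property for fields with infinitely many harmonics. Our results also show that thinning a grid near the poles has a statistical price. Quasi-uniform sets, such as the HEALPix nodes (see \cite{HMS}), fall under Theorem \ref{thm:sep}, and they are worse by a power of $Q$ at degrees $\ell\asymp Q$ when $\alpha>3$.

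The results have limitations. They concern $\Sp$ and exact point values, and measurement noise would reduce the information carried by the small parallels. The estimator is a quadratic form in the data, but it is obtained by duality rather than in closed form, and we do not track constants. The sharp rates remain open for $2<\alpha\le3$, for $3<\alpha\le4$ when $M>Q$, and on $\mathbb{S}^d$ with $d\ge3$.

\subsection{Organization of the paper}
Section \ref{sec:prel} introduces the model. Section \ref{sec:grid} describes the grid and states two auxiliary results. Section \ref{sec:main} contains the main results, Section \ref{sec:ex} an example, and Section \ref{sec:proofs} the proofs.

\section{Preliminaries}\label{sec:prel}
Throughout, $\alpha>2$ and $0<c_-<c_+$ are fixed, and $\ell\ge1$. Constants in $\lesssim$ and $\asymp$ may depend on these and on other fixed parameters, but never on $\ell$, $Q$, $M$ or $N$.

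\subsection{Harmonic analysis on the sphere}
We use the colatitude $\vartheta$ and the longitude $\varphi$. The orthonormal spherical harmonics are $Y_{n,m}=\Theta_{n,m}(\vartheta)e^{im\varphi}$, with $\Theta_{n,m}$ real. For a real sequence $\delta$ with $\|\delta\|_\alpha:=\sup_n(1+n)^\alpha|\delta_n|<\infty$, put
\begin{equation}\label{eq:ups}
\Upsilon_\delta(\gamma)=\sum_{n\ge0}\frac{2n+1}{4\pi}\delta_nP_n(\cos\gamma),
\qquad\text{so that}\qquad
\delta_n=2\pi\int_0^\pi\Upsilon_\delta(\gamma)P_n(\cos\gamma)\sin\gamma\dd\gamma .
\end{equation}
We regard $\Upsilon_\delta$ as a continuous, even, $2\pi$-periodic function on $\R$. For fixed $j\ge0$ and $n\ge1$, the Legendre polynomials satisfy \cite[Theorem 7.32.2]{Szego}
\begin{equation}\label{eq:leg}
|P_n^{(j)}(\cos\gamma)|\lesssim n^{j-1/2}|\sin\gamma|^{-j-1/2}.
\end{equation}

The mesh norm of a finite set $X\subset\Sp$ is the largest distance from a point of $\Sp$ to $X$. We need two known facts on cubature. There is an absolute constant $c>0$ such that every set with mesh norm at most $c/L$ carries nonnegative weights $w_x$ which integrate exactly all polynomials of degree at most $2L$ \cite{MNW}. For such weights, and every real polynomial $p$ of degree at most $n$, where $n\ge L\ge1$, we have \cite{Dai}
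\begin{equation}\label{eq:dai}
\sum_{x\in X}w_xp(x)^2\lesssim(n/L)^2\int_{\Sp}p^2 .
\end{equation}

\subsection{Spherical random fields and the minimax risk}
Let $T$ be a real centered Gaussian field whose covariance at geodesic distance $\gamma$ is $\Upsilon_C(\gamma)$, where $C$ belongs to
\[
\cC_\alpha=\{C:\ c_-\le(1+n)^\alpha C_n\le c_+\text{ for all }n\ge0\}.
\]
The condition $\alpha>2$ means that $T$ has finite variance. For a finite set $X\subset\Sp$, define
\[
R_\ell(X)=\inf_{\widehat C}\sup_{C\in\cC_\alpha}\Ex\big[(\widehat C/C_\ell-1)^2\big],
\]
where $\widehat C$ ranges over the measurable functions of $\{T(x):x\in X\}$. The choice $\widehat C=0$ gives $R_\ell(X)\le1$.

All our lower bounds compare two spectra. Let $\Upsilon_\delta^X$ be the matrix of the values of $\Upsilon_\delta$ at the distances between points of $X$. Put $C_n^0=\frac12(c_-+c_+)(1+n)^{-\alpha}$ and $\Sigma=\Upsilon^X_{C^0}$, which is positive definite, and let
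\[
\cI_X(\delta)=\|\Sigma^{-1/2}\Upsilon_\delta^X\Sigma^{-1/2}\|_{\mathrm{HS}} .
\]
If $\|\delta\|_\alpha\lesssim1$, then
\begin{equation}\label{eq:lecam}
R_\ell(X)\gtrsim(\ell^\alpha\delta_\ell)^2\min\{1,\cI_X(\delta)^{-2}\}.
\end{equation}
Indeed, take $C^1=C^0+s\delta$ with $s=c\min\{1,1/\cI_X(\delta)\}$ and $c$ small. Then $C^1\in\cC_\alpha$, and the eigenvalues $x_i$ of $s\Sigma^{-1/2}\Upsilon^X_\delta\Sigma^{-1/2}$ lie in $[-\frac12,\frac12]$. The Kullback--Leibler divergence between the two laws is $\frac12\sum_i(x_i-\log(1+x_i))\le c^2$, and Le Cam's two-point method \cite[Chapter 2]{Tsy} applies.

If $\delta_\ell=\ell^{-\alpha}$ and all other entries vanish, the matrix in $\cI_X(\delta)$ has bounded norm and rank at most $2\ell+1$. This gives the cosmic variance bound
\begin{equation}\label{eq:cv}
R_\ell(X)\gtrsim1/\ell\qquad\text{for every }X.
\end{equation}

\section{The spherical uniform sampling}\label{sec:grid}

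\subsection{The grid}
\begin{condition}\label{cond:grid}
Let $M\ge Q\ge1$ be integers. The design $X_{Q,M}$ consists of the $2QM$ points $(a,\varphi_j)$, where $\varphi_j=\pi j/M$, $-M<j\le M$, and $a$ ranges over the set $\cA=\{\vartheta_1<\dots<\vartheta_Q\}$ of the zeros of $P_Q(\cos\vartheta)$ in $(0,\pi)$.
\end{condition}

This is Condition 2 of \cite{DP} for $d=2$. We use only three properties of $\cA$. It is symmetric about $\pi/2$. Its gaps, including those to $0$ and $\pi$, have order $1/Q$. Finally, it is close to an arithmetic progression:
\begin{equation}\label{eq:nodes}
|\vartheta_i-\vartheta_i^*|\lesssim\frac1{Q^2\sin\vartheta_i},\qquad\vartheta_i^*=\frac{(i-1/4)\pi}{Q+1/2}.
\end{equation}
The last two follow from Bruns' inequalities and from the comparison of $\vartheta_i$ with the zeros of the Bessel function $J_0$; see \cite[Sections 6.21 and 6.3]{Szego}. Our results therefore hold also for the equiangular colatitudes $(i-\frac12)\pi/Q$.

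For $p=(a,b)\in\cA^2$, let $\gamma_p(\varphi)$ be the distance between the points $(a,0)$ and $(b,\varphi)$, so that
\[
\cos\gamma_p(\varphi)=\cos a\cos b+\sin a\sin b\cos\varphi .
\]
Define
\[
Z_m(a)=\frac1{2M}\sum_jT(a,\varphi_j)e^{-im\varphi_j},\qquad
\tU_{\delta,m}(p)=\frac1{2M}\sum_j\Upsilon_\delta(\gamma_p(\varphi_j))e^{-im\varphi_j}.
\]
The $Q\times Q$ matrices $\tU_{\delta,m}$ are real and symmetric, and they are even and $2M$-periodic in $m$. By the addition formula,
\begin{equation}\label{eq:alias}
\tU_{\delta,m}=\sum_{h\in\Z}\Gamma_{\delta,m+2Mh},\qquad
\Gamma_{\delta,m}(a,b)=\sum_{n\ge|m|}\delta_n\Theta_{n,m}(a)\Theta_{n,m}(b).
\end{equation}
The discrete Fourier transform in the longitude reduces $\Upsilon^X_\delta$, up to a scalar factor, to the blocks $\tU_{\delta,m}$, $-M<m\le M$. The vectors $Z_m$, $0<m<M$, are independent circular complex Gaussian vectors with covariance matrices $\tU_{C,m}$.

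\subsection{Two auxiliary results}
The first lemma bounds the covariance of the samples, aliases included. Put $m_0=4\lceil\alpha\rceil$ and
\[
\kappa_m(a)=\frac{|m|}{\sin a},\qquad
\omega_m^+(a)=\sin a\,(Q+\kappa_m(a))^{\alpha-1},\qquad
\omega_m^-(a)=\sin a\,\frac{\kappa_m(a)^\alpha}{Q+\kappa_m(a)} .
\]

\begin{lemma}\label{lem:cov}
Under Condition \ref{cond:grid}, for $C\in\cC_\alpha$ and in the sense of quadratic forms,
\[
\tU_{C,m}\gtrsim\diag(1/\omega_m^+)\quad\text{if }|m|\le M,\qquad
\tU_{C,m}\lesssim\diag(1/\omega_m^-)\quad\text{if }m_0\le|m|\le M .
\]
\end{lemma}

The second lemma describes the distances of order $\theta$ which are seen from parallels of radius about $r$.

\begin{lemma}\label{lem:pairs}
Fix $c>0$, assume Condition \ref{cond:grid}, and let $Q$ be large. Let $Q^{-1/2}\le r\le1/100$ and $Q^{c-1}\le\theta\le1$, and put
\[
\sigma=\min\{r,\theta\},\qquad\nu=Q^2r\sigma,\qquad J=[\theta/4,5\theta/2].
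\]
There are pairs $p=(a,b)\in\cA^2$, with $r\le a\le2r$ and $\sin b\asymp\max\{r,\theta\}$, and smooth functions $V_p\ge0$ on $J$ with $\sum_pV_p=1$, which have the following properties.
\begin{enumerate}
\item[(i)] The inverse $\Phi_p$ of the restriction of $\gamma_p$ to $(0,\pi)$ is defined on $\supp V_p$. On that set, for each $j\ge0$,
\begin{equation}\label{eq:symbols}
\frac1{2r}\le\Phi_p'\le\frac2r,\qquad|\Phi_p^{(j+1)}|\lesssim r^{-1}\sigma^{-j},\qquad|V_p^{(j)}|\lesssim\nu^{-1}\sigma^{-j}.
\end{equation}
\item[(ii)] For every interval $I$,
\begin{equation}\label{eq:count}
\#\{(p,j):\gamma_p(\varphi_j)\in I\cap\supp V_p\}\lesssim\frac{\nu M}r\,(|I|+\eta)
\end{equation}
with $\eta=r/M$. If $M=Q$, this holds also with $\eta=Q^{-3/2}$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Section \ref{sub:aux}.

\section{Aliasing and estimation of the angular power spectrum}\label{sec:main}

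\subsection{Quasi-uniform designs}
We begin with the designs for which the aliasing bias is a real loss of information.

\begin{theorem}\label{thm:sep}
Let $\alpha>2$, fix $c_1\ge1$, let $Q\ge1$, and let $X\subset\Sp$ be finite.
\begin{enumerate}
\item[(i)] If $X$ has mesh norm at most $c_1/Q$, then $R_\ell(X)\lesssim\min\{1,\ell^{-1}+(\ell/Q)^{2\alpha}\}$.
\item[(ii)] If distinct points of $X$ are at distance at least $1/(c_1Q)$, then $R_\ell(X)\gtrsim\min\{1,\ell^{-1}+(\ell/Q)^{2\alpha}\}$.
\end{enumerate}
\end{theorem}

\subsection{The spherical uniform sampling}
\begin{theorem}\label{thm:main}
Assume Condition \ref{cond:grid} and one of the following:
\[
\mathrm{(A)}\ \ M=Q\text{ and }\alpha>3;\qquad\qquad\mathrm{(B)}\ \ Q\le M\le Q^2\text{ and }\alpha>4 .
\]
Then, for all $\ell\ge1$,
\[
R_\ell(X_{Q,M})\asymp\min\left\{1,\ \frac1\ell\Big(1+\frac\ell Q\Big)^2\Big(1+\frac\ell M\Big)^{\alpha+1}\right\}.
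\]
The rate is attained by a quadratic form in the observations which depends only on $\alpha,\ell,Q,M$.
\end{theorem}

\begin{remark}
In case (A), the risk tends to zero if and only if $\ell\to\infty$ and $\ell=o(Q^{(\alpha+3)/(\alpha+2)})$. If two polar caps of any fixed radius are deleted from $X_{Q,Q}$, then Theorem \ref{thm:sep}(ii) applies, and consistency requires $\ell=o(Q)$.
\end{remark}

For rougher fields our bounds do not match, but the Nyquist frequency is still exceeded.

\begin{theorem}\label{thm:rough}
Assume Condition \ref{cond:grid} and
\[
\mathrm{(C)}\ \ M=Q\text{ and }2<\alpha\le3 .
\]
For every fixed $\epsilon>0$ and all $\ell\ge Q$,
\[
\min\left\{1,\frac{\ell^{2\alpha-1}Q^{-2\alpha}}{\log(2\ell/Q)}\right\}\lesssim R_\ell(X_{Q,Q})\lesssim\ell^{2\alpha-1}Q^{3-3\alpha+\epsilon}.
\]
The logarithm can be omitted if $\alpha<3$.
\end{theorem}

The upper bound gives consistency for $Q\le\ell\le Q^s$ whenever $s<(3\alpha-3)/(2\alpha-1)$, a number which exceeds $1$. For $\alpha=3$ both bounds give the exponent $6/5$.

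The upper bounds in Theorems \ref{thm:main} and \ref{thm:rough} rest on a deterministic inequality, which inverts the aliasing relation \eqref{eq:alias}. Define
\[
\cJ(\delta)^2=\sum_{m_0\le m<M}\ \sum_{a,b\in\cA}\omega_m^-(a)\,\omega_m^-(b)\,\tU_{\delta,m}(a,b)^2
\]
and, for $\lambda>0$,
\[
F_\lambda=\max\{1,\lambda/Q\},\qquad G_\lambda=\max\{1,\lambda/M\},\qquad
\varepsilon_0(\lambda)=\lambda^{-\alpha}F_\lambda G_\lambda^{(\alpha+1)/2}.
\]

\begin{proposition}\label{prop:stab}
In cases {\rm(A)} and {\rm(B)}, let $Q^{5/6}\le\ell\le Q^2$ and $\varepsilon=\varepsilon_0$. In case {\rm(C)}, let $Q\le\ell\le Q^2$, fix $0<\beta<\alpha-2$, and let $\varepsilon(\lambda)=Q^{3(1-\alpha)/2}(Q^2/\lambda)^\beta$. If $Q$ is large, then every $\delta$ with $\|\delta\|_\alpha<\infty$ satisfies
\[
|\delta_\ell|\lesssim\ell^{-1/2}\varepsilon(\ell)\,\big(\cJ(\delta)+\|\delta\|_\alpha\big).
\]
\end{proposition}

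\subsection{Optimal designs}
\begin{theorem}\label{thm:design}
Let $\alpha>2$ and $N\ge2$. Every set $X\subset\Sp$ with at most $N$ points satisfies
\[
R_\ell(X)\gtrsim\min\{1,\ \ell^{-1}+\ell^3/N^2\}.
\]
If $\alpha>4$, this order is attained, for each $\ell$ and $N$, by a grid $X_{Q,M}$ with at most $N$ points.
\end{theorem}

\section{An example}\label{sec:ex}
Let $\alpha=5$, which is the decay of a Mat\'ern spectrum with smoothness $3/2$, and suppose that $N$ samples can be taken. The table gives the order of the largest degree at which the risk is $O(1/\ell)$, and the order of the degree at which consistency is lost.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Design & Cosmic variance rate & Consistency\\ \hline
Quasi-uniform & $N^{5/11}$ & $N^{1/2}$\\
Grid with $M=Q$ & $N^{1/2}$ & $N^{4/7}$\\
Grid with $M=Q^2$ & $N^{1/3}$ & $N^{2/3}$\\ \hline
Best possible & $N^{1/2}$ & $N^{2/3}$\\ \hline
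\end{tabular}
\end{center}
The usual grid is thus optimal for the first purpose. For the second, it is optimal to take few parallels and to sample each of them densely.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
(i) We may assume that $Q$ is large. Take nonnegative weights exact to degree $2L$, with $L\asymp Q$. Since $R_\ell\le1$, we may also assume $\ell\le L$. Let $\tilde a\in\R^{2\ell+1}$ have entries $\sum_xw_xT(x)Y(x)$, where $Y$ runs over a real orthonormal basis of the harmonics of degree $\ell$.

By exactness, $\tilde a$ has covariance $C_\ell\,\mathrm{Id}+B$, where $B\ge0$ is the contribution of the degrees above $L$. Any harmonic $Y$ of degree $\ell$ and norm one has $\sum_xw_xY(x)^2=1$. By \eqref{eq:dai} and the Cauchy--Schwarz inequality, the degrees in $(\lambda,2\lambda]$, $\lambda\ge L$, therefore contribute $O(\lambda^{-\alpha}(\lambda/L)^2)$ to the operator norm of $B$. Hence $\|B\|\lesssim Q^{-\alpha}$. The estimator $|\tilde a|^2/(2\ell+1)$ has bias $O(Q^{-\alpha})$ and variance $O(\ell^{-2\alpha-1})$, as required.

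(ii) Let $s=\min\{1/(c_1Q),1/(2\ell)\}$, and let $\phi\ge0$ be a nonzero smooth function supported in $(\frac12,1)$. Define $\delta$ by $\Upsilon_\delta(\gamma)=s^{\alpha-2}\phi(\gamma/s)$ on $[0,\pi]$. Applying powers of the Laplace--Beltrami operator to this zonal function gives $|\delta_n|\lesssim s^\alpha(1+ns)^{-2j}$ for each $j$, so that $\|\delta\|_\alpha\lesssim1$. By Bernstein's inequality, $P_\ell(\cos\gamma)\ge\frac12$ for $\gamma\le s$, so that $\delta_\ell\gtrsim s^\alpha$. Moreover $\Upsilon_\delta^X=0$. The claim follows from \eqref{eq:lecam} and \eqref{eq:cv}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
By homogeneity, assume $\cJ(\delta)\le1$ and $\|\delta\|_\alpha\le1$, and write $\Upsilon=\Upsilon_\delta$. In cases (A) and (B), put $\theta_0=Q^{-4/5}$ and $\beta=(\alpha-3)/2$. In case (C), put $\theta_0=Q^{-\alpha/(2\alpha-2)}$. In all cases $\theta_0\le Q^{-1/2}$, the number $\theta_0\min\{\ell,Q\}$ exceeds a fixed positive power of $Q$, and
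\begin{equation}\label{eq:decay}
\varepsilon(\mu)\le(\lambda/\mu)^\beta\varepsilon(\lambda)\qquad\text{for }\mu\ge\lambda .
\end{equation}
A quantity is called negligible if it is $O(Q^{-A})$ for every $A$. The letters $\lambda,\mu$ denote numbers of the form $2^i\ell$, $i\ge-1$.

The proof has four parts. The first reduces the claim to a bound on localized frequency bands of $\Upsilon$. The second bounds the highest bands, the third bounds each remaining band by the data and by much higher bands, and the fourth combines these bounds.

\medskip\noindent\textit{Part 1 -- Localization.}
A cutoff of scale $\theta$ is a smooth function $\chi$ with $|\chi^{(j)}|\lesssim\theta^{-j}$ for each $j$. We call it \emph{central} if $\theta=\theta_0$ and $\supp\chi\subset[-\theta,\theta]$. We call it \emph{lateral} if $\theta_0/2\le\theta\le1$ and $\supp\chi\subset[\theta/2,2\theta]$.

Fix a cutoff of either kind and put $f=\chi\Upsilon$. Let $f_\lambda$ be the Fourier projection of $f$ in $L^2(\R)$ onto $\lambda\le|\xi|<2\lambda$, and let $E(\lambda)=\|f_\lambda\|_2$. We shall prove
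\begin{equation}\label{eq:claim}
E(\lambda)\lesssim e(\lambda):=
\begin{cases}
\theta^{-1/2}\varepsilon(\lambda)&\text{if $\chi$ is lateral},\\
\theta_0^{-1}G_\lambda^{-1/2}\varepsilon(\lambda)&\text{if $\chi$ is central}.
\end{cases}
\end{equation}

Let us first deduce the proposition. The periodic function $k_\ell(\gamma)=P_\ell(\cos\gamma)|\sin\gamma|$ has no Fourier coefficient of order less than $\ell$ in absolute value. Let $f^\flat$ be obtained from $f$ by a smooth Fourier multiplier at scale $\ell$, equal to $1$ for $|\xi|\le\ell/2$ and to $0$ for $|\xi|\ge\ell$. Then $\int_\R f^\flat k_\ell=0$.

By \eqref{eq:claim} and \eqref{eq:decay}, $\|f-f^\flat\|_2\lesssim e(\ell)$. Since $f$ is bounded and $\ell\theta$ exceeds a power of $Q$, the $L^1$ norm of $f-f^\flat$ outside $[-3\theta,3\theta]$ is negligible. On that interval $|k_\ell|\lesssim(\theta/\ell)^{1/2}$, by \eqref{eq:leg}. Hence
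\[
\Big|\int_\R\chi\Upsilon k_\ell\Big|\lesssim\theta\,\ell^{-1/2}e(\ell).
\]
The right side is at most $\theta^{1/2}\ell^{-1/2}\varepsilon(\ell)$ for a lateral cutoff, and at most $\ell^{-1/2}\varepsilon(\ell)$ for a central one.

There is a partition of unity on $\R/2\pi\Z$ made of one central cutoff, one lateral cutoff for each dyadic $\theta\in[\theta_0/2,1]$, the reflections of the lateral cutoffs in $0$, and the translates of all these by $\pi$. The functions $\Upsilon$ and $k_\ell$ are even. Translation by $\pi$ changes $k_\ell$ at most by a sign, replaces $\delta_n$ by $(-1)^n\delta_n$, and replaces $\tU_{\delta,m}(a,b)$ by $(-1)^m\tU_{\delta,m}(a,\pi-b)$. It therefore preserves our assumptions. Summing over the partition in $\delta_\ell=\pi\int_{-\pi}^\pi\Upsilon k_\ell$ proves the proposition.

\medskip\noindent\textit{Part 2 -- The highest frequencies.}
The terms $n\le\lambda/2$ in \eqref{eq:ups} form a bounded trigonometric polynomial of degree at most $\lambda/2$. Since $\lambda\theta$ exceeds a fixed power of $\lambda$, they contribute $O(\lambda^{-A})$ to $E(\lambda)$, for every $A$.

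The sum of the terms $\mu/2<n\le\mu$ has supremum $O(\mu^{2-\alpha})$, and it has norm $O(\mu^{1-\alpha})$ in $L^2([0,\pi],\sin\gamma\dd\gamma)$. Using the first bound where $\sin\gamma\le1/\mu$ and the second elsewhere, its norm in $L^2([0,\pi],\mathrm d\gamma)$ is $O(\mu^{3/2-\alpha})$. Summing over $\mu\ge\lambda$, we get
\begin{equation}\label{eq:apriori}
E(\lambda)\lesssim E_0(\lambda):=
\begin{cases}
\theta^{-1/2}\lambda^{1-\alpha}&\text{(lateral)},\\
\lambda^{3/2-\alpha}&\text{(central)}.
\end{cases}
\end{equation}

Put $\lambda_1=MQ^{1/2}$ for a lateral cutoff and $\lambda_1=M/\theta_0$ for a central one. For $\lambda\ge M$, the ratio $E_0(\lambda)/e(\lambda)$ is proportional to a negative power of $\lambda$. Its value at $\lambda_1$ is as follows.
\[
\begin{array}{l|cc}
&\text{lateral}&\text{central}\\ \hline
\text{(A), (B)}&Q^{(3-\alpha)/4}&QM^{1/2}Q^{-2(\alpha+1)/5}\\
\text{(C)}&Q^{-\beta/2}&(Q\theta_0)^{-\beta}
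\end{array}
\]
Under our assumptions each entry is at most a fixed negative power of $Q$. Hence there is a small fixed $c>0$ such that
\begin{equation}\label{eq:top}
E_0(\lambda)\le e(\lambda)\qquad\text{for }\lambda\ge\lambda_1Q^{-c}.
\end{equation}

\medskip\noindent\textit{Part 3 -- The recursion.}
Let $\lambda<\lambda_1Q^{-c}$. Let $K\ge2$ be a fixed power of two, to be chosen in Part 4, and put
\[
r=\tfrac1{100}\min\{1,M/(K\lambda)\}.
\]
We take $Q$ large in terms of $K$, and we indicate any dependence of the constants on $K$. Thus $r\asymp_K1/G_\lambda$. Moreover $r\ge Q^{-1/2}$ in the lateral case and $r\ge10\theta_0$ in the central case. We claim that
\begin{equation}\label{eq:rec}
E(\lambda)\le O_K(e(\lambda))+O(1)\sum_{\mu\ge K\lambda}(1+\eta\mu)^{1/2}E(\mu).
\end{equation}
Here $\eta=Q^{-3/2}$ for a lateral cutoff in cases (A) and (C), and $\eta=r/M$ otherwise. Note that $\eta\lambda\le1$.

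Choose a cutoff $0\le\tilde\chi\le1$ of scale $\theta$ which equals $1$ on $\supp\chi$. In the lateral case, let it be supported inside $J$, take the pairs of Lemma \ref{lem:pairs}, and put $W_p=\tilde\chi V_p$.

In the central case, let it be supported in $[-2\theta_0,2\theta_0]$, and take the pairs $p=(a,a)$ with $a\in\cA\cap[r,2r]$. Let $\nu\asymp Qr$ be their number, and put $\sigma=\theta_0$ and $W_p=\tilde\chi/\nu$. Here we give $\gamma_p(\varphi)$ the sign of $\varphi$, so that $\sin(\gamma_p/2)=\sin a\sin(\varphi/2)$, and we let $\Phi_p$ be its odd inverse.

In both cases $\sum_pW_p=\tilde\chi$, and \eqref{eq:symbols} and \eqref{eq:count} hold with $W_p$ in place of $V_p$. In the central case this is immediate from the formula for $\gamma_p$. Also, $\sigma\lambda$ and $\sigma M/r$ exceed a fixed power of $Q$. By \eqref{eq:symbols} and repeated integration by parts, for $w=W_p$ or $w=\chi W_p$ and every $A$,
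\begin{equation}\label{eq:nonstat}
\Big|\int w(\gamma)e^{i(\xi\gamma-m\Phi_p(\gamma))}\dd\gamma\Big|\lesssim\big(\sigma|\xi|+\sigma|m|/r\big)^{-A}
\quad\text{unless }\tfrac14r|\xi|<|m|<4r|\xi| .
\end{equation}

For a continuous function $u$, put $u_p(\varphi)=(W_pu/\Phi_p')(\gamma_p(\varphi))$ on $\Phi_p(\supp W_p)$, and $u_p=0$ on the rest of the circle. Its Fourier coefficients are
\[
\widehat{u_p}(m)=\frac1{2\pi}\int W_p\,u\,e^{-im\Phi_p}\dd\gamma .
\]
Define a positive measure $\fm$, carried by distances which occur in the grid, by
\[
\int u\dd\fm=\sum_p\frac\pi M\sum_ju_p(\varphi_j).
\]
Each pair $(p,j)$ has mass $O(r/(\nu M))$, so \eqref{eq:count} gives $\fm(I)\lesssim|I|+\eta$. Cut $\R$ into intervals $I$ of length $1/\mu$, and use $\sup_I|u|^2\lesssim\int_I(\mu|u|^2+\mu^{-1}|u'|^2)$. This gives
\begin{equation}\label{eq:pp}
\|u\|_{L^2(\fm)}\lesssim(1+\eta\mu)^{1/2}\|u\|_2\qquad\text{if }\supp\hat u\subset[-2\mu,2\mu].
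\end{equation}

Assume $E(\lambda)>0$ and put $g=f_\lambda/E(\lambda)$, so that $E(\lambda)=\int\tilde\chi fg$. Write $f=f_{\mathrm{lo}}+f_{\mathrm{hi}}$, where $f_{\mathrm{hi}}=\sum_{\mu\ge K\lambda}f_\mu$. This series converges uniformly, by \eqref{eq:apriori}. The function $u=f_{\mathrm{lo}}g$ has frequencies $|\xi|\le2K\lambda$, for which $4r|\xi|<2M$. Poisson summation and \eqref{eq:nonstat} give
\[
\int u\dd\fm=2\pi\sum_p\sum_{h\in\Z}\widehat{u_p}(2Mh)=\int\tilde\chi u+\text{negligible}.
\]
Here and below we use that $\lambda$, $M$, the number of pairs, and the $L^1$ norms of $\hat u$ and $\hat g$ are bounded by fixed powers of $Q$. Consequently
\[
E(\lambda)=\int fg\dd\fm-\int f_{\mathrm{hi}}\,g\dd\fm+\int\tilde\chi f_{\mathrm{hi}}\,g+\text{negligible}.
\]
By \eqref{eq:pp} and the Cauchy--Schwarz inequality, the two terms with $f_{\mathrm{hi}}$ are bounded by the sum in \eqref{eq:rec}, with a constant independent of $K$.

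The first term involves only the sampled covariances. With $v=\chi g$,
\[
\int fg\dd\fm=2\pi\sum_p\sum_{m\in\Z}\widehat{v_p}(m)\,\tU_{\delta,m}(p).
\]
By \eqref{eq:nonstat}, we may restrict the sum to $r\lambda/4\le|m|\le8r\lambda$, with negligible error. These orders satisfy $m_0\le|m|<M$. By Parseval's identity,
\[
\sum_p\sum_m|\widehat{v_p}(m)|^2\lesssim r\int\sum_pW_p^2g^2\lesssim r/\nu .
\]
Since $\cJ(\delta)\le1$, the restricted sum is $O((r/(\nu\omega))^{1/2})$, where $\omega$ is the least value of $\omega_m^-(a)\omega_m^-(b)$ which occurs in it.

Write $F=F_\lambda$ and $G=G_\lambda$. We have $\kappa_m(a)\asymp\lambda$, $\kappa_m(b)\ge|m|\asymp_K\lambda/G$, and $Q+|m|\asymp_KQF/G$. As $\kappa^\alpha/(Q+\kappa)$ increases with $\kappa$, it follows that
\[
\omega_m^-(a)\asymp_K\frac{\lambda^\alpha}{QFG},\qquad
\omega_m^-(b)\gtrsim_K\sin b\,\frac{\lambda^\alpha G^{1-\alpha}}{QF}.
\]
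In the lateral case $\nu=Q^2r\sigma$ and $\sigma\sin b\asymp r\theta$, whence
\[
\nu\omega/r\gtrsim_K\theta\,\lambda^{2\alpha}F^{-2}G^{-\alpha-1}=\theta\,\varepsilon_0(\lambda)^{-2}.
\]
In the central case $b=a$ and $\nu\asymp Qr$, whence
\[
(r/(\nu\omega))^{1/2}\lesssim_KQ^{1/2}\lambda^{-\alpha}FG\le\theta_0^{-1}G^{-1/2}\varepsilon_0(\lambda).
\]
Finally, $\varepsilon_0(\lambda)\lesssim\varepsilon(\lambda)$. In case (C) this holds because $Q/2\le\lambda\le Q^2$, so that $\varepsilon_0(\lambda)\lesssim Q^{-\alpha}G^{(3-\alpha)/2}\le Q^{3(1-\alpha)/2}$. This proves \eqref{eq:rec}.

\medskip\noindent\textit{Part 4 -- Absorption of the aliases.}
Let $S=\sup_\lambda E(\lambda)/e(\lambda)$, which is finite by \eqref{eq:apriori} and \eqref{eq:top}. We show that the sum in \eqref{eq:rec} is $O((1+K^{-\beta'}S)e(\lambda))$ for some fixed $\beta'>0$.

For a central cutoff, $\eta\le1/\max\{M,\lambda\}$, so that $(1+\eta\mu)/G_\mu\le2/G_\lambda$ for $\mu\ge\lambda$. By \eqref{eq:decay} the sum is $O(K^{-\beta}Se(\lambda))$.

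For a lateral cutoff in case (B), we have $1+\eta\mu\le2\mu/\lambda$ and $\beta>\frac12$. The sum is $O(K^{1/2-\beta}Se(\lambda))$.

For a lateral cutoff in cases (A) and (C), we have $\eta=1/\lambda_1$. The terms $\mu\le\lambda_1$ give $O(K^{-\beta}Se(\lambda))$. By \eqref{eq:apriori} and \eqref{eq:top}, the others give at most a multiple of
\[
\sum_{\mu>\lambda_1}(\mu/\lambda_1)^{1/2}E_0(\mu)\lesssim E_0(\lambda_1)\le e(\lambda_1)\le e(\lambda).
\]

Together with \eqref{eq:top}, this yields $S\le O_K(1)+O(K^{-\beta'})S$. For a large fixed $K$ we obtain $S\lesssim1$, which is \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:rough}]
\textit{Part 1 -- Upper bounds.}
If $Q$ is bounded or $\ell>Q^2$, the bounds follow from $R_\ell\le1$. If $\ell\le Q^{5/6}$ and $\alpha>3$, then $(\ell/Q)^{2\alpha}\le1/\ell$, and Theorem \ref{thm:sep}(i) applies. In the remaining range Proposition \ref{prop:stab} holds.

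Let $D\delta$ be the vector with entries $(\omega_m^-(a)\omega_m^-(b))^{1/2}\,\tU_{\delta,m}(a,b)$, for $m_0\le m<M$ and $a,b\in\cA$. The proposition states that $|\delta_\ell|\le\rho\,(|D\delta|+\|\delta\|_\alpha)$, with $\rho\asymp\ell^{-1/2}\varepsilon(\ell)$. Apply the Hahn--Banach theorem to the functional $(D\delta,\delta)\mapsto\delta_\ell$. It yields a real vector $v$ such that
\[
|v|\le\rho,\qquad|\delta_\ell-\langle v,D\delta\rangle|\le\rho\|\delta\|_\alpha\quad\text{for all }\delta .
\]
Let $B_m$ be the matrix with entries $v_m(a,b)(\omega_m^-(a)\omega_m^-(b))^{1/2}$, and define
\[
\widehat C=\sum_{m_0\le m<M}\ \sum_{a,b}B_m(a,b)\operatorname{Re}\big(Z_m(a)\overline{Z_m(b)}\big).
\]
Its mean is $\langle v,DC\rangle$, so its bias is at most $c_+\rho$. By the independence of the vectors $Z_m$ and by Lemma \ref{lem:cov},
\[
\operatorname{Var}\widehat C\le\sum_m\big\|\tU_{C,m}^{1/2}B_m\tU_{C,m}^{1/2}\big\|_{\mathrm{HS}}^2\lesssim|v|^2\le\rho^2 .
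\]
Hence $R_\ell\lesssim\ell^{2\alpha-1}\varepsilon(\ell)^2$. In cases (A) and (B) this equals $\ell^{-1}F_\ell^2G_\ell^{\alpha+1}$. In case (C) it is at most $\ell^{2\alpha-1}Q^{3-3\alpha+2\beta}$, and $\beta$ is arbitrarily small.

\medskip\noindent\textit{Part 2 -- Lower bounds.}
For $\ell\le Q$ we use \eqref{eq:cv}. For larger $\ell$ we use a perturbation of the covariance which is small near the distances $0$ and $\pi$, so that the polar caps alone do not detect it. Let $k=\lceil\alpha\rceil+5$, and define $\delta$ by
\begin{equation}\label{eq:pert}
\Upsilon_\delta(\gamma)=\ell^{1-\alpha}q(\cos\gamma),\qquad q(u)=(1-u^2)^kP_\ell(u).
\end{equation}
Then $\delta_n=0$ for $|n-\ell|>2k$, and the Cauchy--Schwarz inequality gives $\|\delta\|_\alpha\lesssim1$. The three-term recurrence gives $\int u^2P_\ell^2\le\frac35\int P_\ell^2$, so that $\delta_\ell\gtrsim\ell^{-\alpha}$ by Jensen's inequality. By \eqref{eq:leg} and Leibniz's rule,
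\begin{equation}\label{eq:qder}
|q^{(j)}(\cos\gamma)|\lesssim\ell^{j-1/2}s^{2k-j-1/2}\qquad\text{if }j<k,\ \ |\sin\gamma|\le s,\ \ \ell s\gtrsim1 .
\end{equation}

Let $\ell\ge Q$ and $X=X_{Q,M}$. By Lemma \ref{lem:cov},
\[
\cI_X(\delta)^2\lesssim\sum_{a,b}\ \sum_{-M<m\le M}\omega_m^+(a)\,\omega_m^+(b)\,\tU_{\delta,m}(a,b)^2 .
\]
Fix $p=(a,b)$, and put $s=\sin a+\sin b$ and $L=\ell\min\{\sin a,\sin b\}\gtrsim1$. We have $\sin\gamma_p\le s$, and all derivatives of $\cos\gamma_p(\varphi)$ are bounded by $\sin a\sin b\le sL/\ell$. By \eqref{eq:qder} and the chain rule,
\[
|\partial_\varphi^j\,\Upsilon_\delta(\gamma_p(\varphi))|\lesssim L^j\ell^{1/2-\alpha}s^{2k-1/2}\qquad\text{for }j<k .
\]
Apply the discrete Parseval identity to this function and to its difference of order $k-1$ with step $\pi/M$. Since $|e^{i\pi m/M}-1|\ge2|m|/M$ for $|m|\le M$, we obtain
\[
\sum_{-M<m\le M}(1+|m|/L)^{2k-2}\,\tU_{\delta,m}(p)^2\lesssim\ell^{1-2\alpha}s^{4k-1}.
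\]
On the other hand, $Q+\kappa_m(a)\le\min\{2M/\sin a,\ \ell(1+|m|/L)\}$. Therefore
\[
\omega_m^+(a)\lesssim(1+|m|/L)^{\alpha-1}\,\bar\omega(a),\qquad\bar\omega(a):=\sin a\,\min\{\ell,M/\sin a\}^{\alpha-1},
\]
and likewise for $b$. It follows that
\[
\cI_X(\delta)^2\lesssim\ell^{1-2\alpha}\sum_a\bar\omega(a)\sum_b\bar\omega(b)(\sin b)^{4k-1}.
\]

Write $G=G_\ell$. The sum over $b$ is at most $Q(\ell/G)^{\alpha-1}$. The sum over $a$ is $O(Q(\ell/G)^{\alpha-1}\Psi)$, where
\[
\Psi=\int_0^1t\min\{G,1/t\}^{\alpha-1}\dd t\asymp
\begin{cases}G^{\alpha-3}&\text{if }\alpha>3,\\ \log(2G)&\text{if }\alpha=3,\\ 1&\text{if }\alpha<3 .\end{cases}
\]
Thus $\cI_X(\delta)^2\lesssim\ell F_\ell^{-2}G^{2-2\alpha}\Psi$, and \eqref{eq:lecam} gives both lower bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}]
Take $\delta$ from \eqref{eq:pert}. By \eqref{eq:lecam} and \eqref{eq:cv}, the lower bound follows once we show $\cI_X(\delta)\lesssim N\ell^{-3/2}$.

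Mollify the indicator of the $1/\ell$-neighbourhood of $X$ at scale $1/\ell$. This gives a smooth function $\zeta$ which equals $1$ on $X$, has derivatives of order $j$ of size $O(\ell^j)$, and has support of area $O(N/\ell^2)$. Put
\[
U(x,y)=\zeta(x)\zeta(y)\,\ell^{1-\alpha}q(\langle x,y\rangle).
\]
Its restriction to $X\times X$ is $\Upsilon_\delta^X$.

Use a real orthonormal basis of harmonics $Y_i$, of degrees $n_i$. Let $B$ be the matrix with entries $(C^0_{n_i})^{1/2}Y_i(x)$, $x\in X$, and let $H$ have entries $\langle U,Y_i\otimes Y_{i'}\rangle(C^0_{n_i}C^0_{n_{i'}})^{-1/2}$. Then $\Sigma=BB^\top$ and $\Upsilon^X_\delta=BHB^\top$. Since $\Sigma^{-1/2}B$ has norm one,
\[
\cI_X(\delta)\le\|H\|_{\mathrm{HS}}\lesssim\|\mathcal L^{\alpha/4}U\|_{L^2(\Sp\times\Sp)},\qquad\mathcal L=(1-\Delta_x)(1-\Delta_y).
\]
By \eqref{eq:qder} with $s=1$, we have $\|\mathcal L^jU\|_2\lesssim\ell^{4j+1/2-\alpha}N/\ell^2$ for $j=0$ and for $j=\lceil\alpha/4\rceil$. H\"older's inequality for the harmonic coefficients extends this to $j=\alpha/4$, which is the required bound.

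For the upper bound we use case (B) of Theorem \ref{thm:main}. If $N\ge2\ell^2$, take $Q=M=\ell$. If $4\ell^{3/2}\le N<2\ell^2$, take $M=\ell$ and $Q=\lfloor N/(2\ell)\rfloor$. Then $Q\le M\le Q^2$, and the risk is $O(\ell/Q^2)=O(\ell^3/N^2)$. If $N<4\ell^{3/2}$, the bound $R_\ell\le1$ suffices.
\end{proof}

\subsection{Proofs of the auxiliary results}\label{sub:aux}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Fix $m\in\Z$. For a real function $f=\sum_nf_n\Theta_{n,m}$, put $\|f\|_{(s)}^2=\sum_n(1+n)^{2s}f_n^2$. Let $\|\cdot\|$ be the norm of $L^2([0,\pi],\sin\vartheta\dd\vartheta)$, and write $\kappa=|m|/\sin\vartheta$. The operator $\mathcal D=-\partial_\vartheta^2-\cot\vartheta\,\partial_\vartheta+\kappa^2$ multiplies $\Theta_{n,m}$ by $n(n+1)$. For $v\in\R^{\cA}$, duality gives
\begin{equation}\label{eq:dual}
v^\top\Gamma_{C,m}v\asymp\sup_{f\ne0}\frac{\big(\sum_av_af(a)\big)^2}{\|f\|_{(\alpha/2)}^2}.
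\end{equation}
Let $I_a$ be the interval centered at $a$ of length $c/(Q+\kappa_m(a))$. For a small absolute $c$ these intervals are disjoint, and $\sin\vartheta\asymp\sin a\gtrsim1/Q$ on $I_a$.

\medskip\noindent\textit{Part 1 -- Lower bound.}
Let $\phi_a$ be a fixed smooth bump rescaled to $I_a$, with $\phi_a(a)=1$, and let $f=\sum_ay_a\phi_a$. Applying powers of $\mathcal D$ gives
\[
\|f\|_{(s)}^2\lesssim\sum_ay_a^2\,\sin a\,(Q+\kappa_m(a))^{2s-1}
\]
for even integers $s\ge0$. Interpolation between weighted $L^2$ spaces \cite{SW} extends this to $s=\alpha/2$. The choice $y_a=v_a/\omega_m^+(a)$ in \eqref{eq:dual} gives $\Gamma_{C,m}\gtrsim\diag(1/\omega_m^+)$. By \eqref{eq:alias}, $\tU_{C,m}\ge\Gamma_{C,m}$.

\medskip\noindent\textit{Part 2 -- Upper bound.}
Let $|m|\ge m_0$, and let $f$ be a finite sum, so that it vanishes to order $|m|$ at both poles. For $0\le j\le m_0/2$ we have $|(\kappa^{2j})'|\le\kappa^{2j+1}$. Integration by parts therefore gives
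\[
\|\kappa^{j+1}f\|\,\|\kappa^{j-1}\mathcal Df\|\ge\int_0^\pi\kappa^{2j}f\,\mathcal Df\,\sin\vartheta\dd\vartheta\ge\tfrac12\big(\|\kappa^jf'\|^2+\|\kappa^{j+1}f\|^2\big).
\]
Hence $\|\kappa^jf'\|^2+\|\kappa^{j+1}f\|^2\le4\|\kappa^{j-1}\mathcal Df\|^2$. By iteration,
\begin{equation}\label{eq:hardy}
\|\kappa^{s-1}f'\|+\|\kappa^sf\|\lesssim\|f\|_{(s)}
\end{equation}
for $s=2\lceil\alpha\rceil$. The same bound holds for $s=1$, by one integration by parts, and hence for $s=\alpha/2$, by interpolation.

Now multiply the inequality $f(a)^2\lesssim\int_{I_a}(|I_a|^{-1}f^2+|I_a|f'^2)$ by $\omega_m^-(a)$ and sum over $a$. By \eqref{eq:hardy},
\[
\sum_a\omega_m^-(a)f(a)^2\lesssim\|\kappa^{\alpha/2}f\|^2+\|\kappa^{\alpha/2-1}f'\|^2\lesssim\|f\|_{(\alpha/2)}^2 .
\]
By \eqref{eq:dual}, $\Gamma_{C,m}\lesssim\diag(1/\omega_m^-)$ for all $|m|\ge m_0$. If $m_0\le|m|\le M$ and $m'=m+2Mh$, then $|m'|\ge|m|$ and
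\[
1/\omega_{m'}^-(a)\le|m/m'|^{\alpha-1}/\omega_m^-(a).
\]
Since $\alpha>2$, the factors $|m/m'|^{\alpha-1}$ have a bounded sum over $h$. The claim follows from \eqref{eq:alias}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
We select the pairs of points whose connecting geodesic is nearly tangent to the parallel through the first point.

\medskip\noindent\textit{Part 1 -- A spherical triangle.}
Let $(a,0)$ and $(b,\Phi)$, with $0<\Phi<\pi$, be points at distance $\gamma$. They form a triangle with the north pole. The cosine of its angle at $(a,0)$ is
\[
z=\frac{\cos b-\cos a\cos\gamma}{\sin a\sin\gamma}.
\]
We work in the region $r/2\le a\le3r$, $\gamma\in J$, $|z|\le\frac12$. Put $t=\max\{r,\theta\}$, so that $\sigma t=r\theta$. Call a function on this region \emph{regular} if it and each of its derivatives with respect to $(a/r,\gamma/\theta,z)$ are bounded uniformly in $r$ and $\theta$. We have
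\[
\sin b\;e^{i\Phi}=\sin a\cos\gamma-z\cos a\sin\gamma+i\sqrt{1-z^2}\,\sin\gamma .
\]
This shows that $\sin b\asymp t$, that $\Phi$ stays away from $\pi$, and that $\Phi\asymp\theta/t=\sigma/r$. It also shows that $t^{-1}\sin b$ and $\widetilde\Phi:=(r/\sigma)\Phi$ are regular.

Now use $(a,b,\gamma)$ as independent variables. Differentiation gives
\begin{gather*}
z_\gamma=\cot a-z\cot\gamma,\qquad z_b=-\frac{\sin b}{\sin a\sin\gamma},\qquad z_a+z_b=-\frac{\sqrt{1-z^2}\,\tan(\Phi/2)}{\sin a},\\
\sin a\,\sqrt{1-z^2}\dd\Phi=\mathrm d\gamma-z\dd a-z'\dd b,
\end{gather*}
where $z'$ is the cosine of the angle at $(b,\Phi)$. Thus the operators $\sigma\partial_\gamma$, $\sigma\partial_b$ and $r(\partial_a+\partial_b)$ preserve regularity. The first derivatives of $z$ are $O(1/\sigma)$, and those of $\Phi$ are $O(1/r)$. Moreover $-z_b\asymp1/\sigma$, and the bounds on $\Phi_p$ in \eqref{eq:symbols} hold.

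We next compute the Hessian of $\Phi$ in $(a,b)$, for fixed $\gamma$, on the curve $z=0$. On this curve
\[
\cos b=\cos a\cos\gamma,\qquad\nabla\Phi_a=-\frac{\nabla z}{\sin a},\qquad\Phi_b=-\frac{\sin\gamma\cot a}{\sin b}.
\]
Writing $\mathrm d/\mathrm da$ for the derivative along the curve, we obtain
\[
\det\nabla^2\Phi=\frac{z_b}{\sin a}\,\frac{\mathrm d\Phi_b}{\mathrm da}=-\frac1{\sin^4a}-\frac{\cot^2b}{\sin^2a}.
\]
Introduce the coordinates $y=(a/r,(b-a-\gamma)/\sigma)$, which are bounded by the triangle inequality. The functions $z$ and $\widetilde\Phi$ have uniformly bounded derivatives of each order in $y$, and $\det\nabla_y^2\widetilde\Phi=r^4\det\nabla^2\Phi$. Hence there is an absolute constant $0<z_0\le1/8$ such that
\begin{equation}\label{eq:hess}
|\det\nabla_y^2\widetilde\Phi|\gtrsim1\qquad\text{for }|z|\le4z_0 .
\end{equation}

\medskip\noindent\textit{Part 2 -- The partition of unity.}
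Let $\phi\ge0$ be smooth, supported in $[-z_0,z_0]$, and equal to $1$ on $[-z_0/2,z_0/2]$. For $a\in\cA\cap[r,2r]$ and $b\in\cA$, let $V_p(\gamma)$ be $\phi(z(a,b,\gamma))$ divided by its sum over all such pairs. We discard the pairs with $V_p\equiv0$.

For fixed $a$ and $\gamma$, each of the conditions $|z|\le z_0/2$ and $|z|\le2z_0$ defines an interval of values of $b$ of length $\asymp\sigma$. Since $Q\sigma$ is large, $\asymp\nu$ pairs satisfy either condition. The denominator is therefore $\asymp\nu$, and its $j$-th derivative is $O(\nu\sigma^{-j})$. This proves (i).

When $\gamma$ runs over an interval of length $r/M$, $z$ changes by $o(1)$. So $O(\nu)$ pairs contribute to such an interval, each for $O(1)$ values of $j$. This proves \eqref{eq:count} with $\eta=r/M$.

\medskip\noindent\textit{Part 3 -- The finer count.}
Let $M=Q$, $\eta=Q^{-3/2}$ and $H=rQ^{1/2}\ge1$. It suffices to show that $O(\nu/H)$ pairs contribute to an interval $[\gamma,\gamma+\eta]$ with $\gamma\in J$, because each pair contributes $O(1)$ times.

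Replace a contributing pair $(a,b)$ by the corresponding terms of the progression in \eqref{eq:nodes}. This moves it by $O(1/(Q^2r))=O(\eta)$. By the bounds on the first derivatives in Part 1, the new pair satisfies
\begin{equation}\label{eq:near}
0.9r\le a\le2.1r,\qquad|z(a,b,\gamma)|\le2z_0,\qquad\operatorname{dist}\big(Q\Phi(a,b,\gamma)/\pi,\Z\big)\lesssim1/H .
\end{equation}
We count the lattice pairs which satisfy \eqref{eq:near}.

Suppose first that $\theta\le rQ^{-1/2}$, so that $\sigma=\theta$. There are $O(Q\theta)$ possible values of $b-a$. Fix one of them. The identity
\[
\sin^2(\Phi/2)=\frac{\sin^2(\gamma/2)-\sin^2((b-a)/2)}{\sin a\sin b}
\]
shows that $\Phi\asymp\theta/r$ for all $a\in[0.9r,2.1r]$, and that $\Phi$ decreases in $a$ at a rate $\asymp\theta/r^2$. Thus $Q\Phi/\pi$ comes close to $O(Q\theta/r)$ integers. For each of them it does so at $O(1+r^2/(H\theta))=O(r^2/(H\theta))$ lattice values of $a$. The total count is $O(Q^2r\theta/H)=O(\nu/H)$.

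Suppose now that $\theta>rQ^{-1/2}$, so that $Q\sigma\ge H$. In the coordinates $y$, the pairs lie on a translated rectangular lattice with spacings $1/N_1$ and $1/N_2$, where $N_1\asymp Qr$ and $N_2\asymp Q\sigma$. Choose a smooth function $\psi\ge0$ of $y$, with uniformly bounded derivatives, which equals $1$ under the first two conditions of \eqref{eq:near} and is supported where $0.8r\le a\le2.2r$ and $|z|\le3z_0$.

For an integer $h\ge1$, write $2hQ\Phi=\tau\widetilde\Phi$, where $\tau=2hQ\sigma/r\gtrsim N_2$. By \eqref{eq:hess} and stationary phase \cite[Section 7.7]{Hor}, the Fourier transform of $\psi e^{i\tau\widetilde\Phi}$ is $O(1/\tau)$ everywhere. It is $O(|\xi|^{-A})$, for every $A$, outside a disc of radius $O(\tau)$. Poisson summation over the lattice gives
\[
\Big|\sum\psi\,e^{2ihQ\Phi}\Big|\lesssim\frac{N_1N_2}\tau\Big(1+\frac\tau{N_1}\Big)\Big(1+\frac\tau{N_2}\Big)\lesssim N_1+\tau .
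\]
The indicator of the last condition in \eqref{eq:near} is majorized by a Fej\'er kernel of degree $O(H)$, normalized to have coefficients $O(1/H)$. The count is therefore at most a multiple of
\[
\frac1H\Big(\nu+\sum_{1\le h\lesssim H}\big(Qr+hQ\sigma/r\big)\Big)\lesssim\frac\nu H+\frac\nu{Q\sigma}+\frac{\nu H}{Qr^2}\lesssim\frac\nu H,
\]
as claimed.
\end{proof}

\end{document}
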